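\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cf}{\mathrel{\Box\mkern-3mu{\rightarrow}}}
\newcommand{\CO}{\mathcal{CO}}
\newcommand{\PCO}{\mathcal{PCO}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Ran}{\mathrm{Ran}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\SET}[1]{\mathbf{#1}}
\newcommand{\ax}[1]{\par\noindent\hangindent=4.5em\makebox[4.5em][l]{#1.}\ignorespaces}
\newcommand{\axgroup}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

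\title{Strongly complete axiomatization for probabilistic counterfactuals\\
over countable signatures and locally finite causal laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbero and Virtema gave an infinitary, strongly complete axiomatization of the logic $\PCO$ of probabilistic interventionist counterfactuals over finite signatures. We prove strong completeness for every countable signature, over recursive causal multiteams in which each variable has finitely many parents. For countable sets of assumptions the result extends to $\PCO^\omega$, the language with countable disjunctions. The finitary part of our system is already complete for finite sets of $\PCO$ assumptions, over signatures of any size. We also show that, with countable derivations and Borel rules, strong completeness is in general impossible without the restrictions on the signature and on the parents.
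\end{abstract}

\section{Introduction}

Causal reasoning combines two ways of updating a probability distribution: conditioning on an observation, and intervening on some variables. The language $\PCO$ \cite{BS23,BV24} has a conditional for each of them. The conditionals may be nested freely in front of statements such as $\Pr(\alpha)\geq\frac13$ or $\Pr(\alpha)>\Pr(\beta)$, but probabilities cannot be added or multiplied. Formulas are evaluated on \emph{causal multiteams}, which are finite tables of data together with structural equations that every row obeys.

Barbero and Virtema \cite{BV23} proved that a system with two infinitary rules is strongly complete for $\PCO$ when there are finitely many variables, each with finitely many values. They left three questions open. Can infinite signatures be treated? Is there a finitary system that is weakly complete, that is, complete for finite sets of assumptions? Is there a strongly complete system for the uncountable language $\PCO^\omega$ of \cite{BS23}, which allows countable disjunctions?

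The closest results that we know of concern other languages. Ibeling and Icard \cite{II19} and Halpern and Peters \cite{HP22} axiomatize the validities of non-probabilistic counterfactual languages with infinitely many variables. The finitary systems of \cite{II20} cover probabilistic counterfactuals; they are weakly complete and rely on arithmetic in the object language. The strong completeness theorems of \cite{IIM24} allow countably infinite ranges, but concern arithmetical languages without interventions. Without arithmetic, weak completeness is known for comparisons of probabilities \cite{Seg71,Gar75} and for unconditional rational bounds \cite{HM01}. As \cite{BV23} points out, the model construction of \cite{HM01} does not readily accommodate conditional probabilities.

We answer the three questions. Throughout, tables are finite and causal laws are recursive (well-founded). We call the laws \emph{locally finite} if each variable has finitely many parents, which is automatic when there are finitely many variables.
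\begin{enumerate}
\item For every countable signature, $\PCO$ has a strongly complete system over locally finite laws (Theorem~\ref{thm:strong}). There may be infinitely many variables, and their ranges may be infinite.
\item In the same setting, $\PCO^\omega$ has a system that is complete for countable sets of assumptions. For finite signatures it is complete for arbitrary sets of assumptions (Theorem~\ref{thm:strong}).
\item The finitary core of these systems is weakly complete for $\PCO$ over every signature, with or without local finiteness (Theorem~\ref{thm:weak}). For finite signatures, adding just one of the two infinitary rules of \cite{BV23} makes it strongly complete (Corollary~\ref{cor:finite}).
\end{enumerate}
Section~\ref{sec:limits} shows why the restrictions are there. The bounds on cardinality cannot be dropped as long as a derivation uses countably many assumptions. If there are infinitely many non-trivial variables and local finiteness is dropped, then no Borel, or even $\boldsymbol\Sigma^1_2$, calculus with countable derivations is sound and strongly complete.

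The proof in \cite{BV23} uses an infinitary rule to give each of the finitely many assignments a rational probability, and reads a model off these numbers. With infinitely many variables no formula describes an assignment, and in fact no Hilbert system with countably many rule instances can succeed (Proposition~\ref{prop:hilbert}). We therefore begin with finite sets of formulas, where linear duality supplies the multiplicities of the rows. Infinitary rules are then needed only to pass from models of the finite parts of a theory to a model of the whole.

\section{Preliminaries}

We follow \cite{BS23,BV23}, except that signatures need not be finite.

\subsection{Basic notation}

A \textbf{signature} consists of a nonempty set $\Dom$ of variables and a nonempty set $\Ran(X)$ of values for each $X\in\Dom$. It is \textbf{finite} (\textbf{countable}) if all these sets are. We write $\Dom^*$ for the set of variables with at least two values. An \textbf{assignment} gives each variable a value in its range. An \textbf{intervention} $a$ does so for a finite, possibly empty, set $\dom(a)$ of variables. We regard both as sets of pairs, so that $a\subseteq s$ and $a\cup b$ make sense. The intervention $a;b$ agrees with $b$ on $\dom(b)$ and with $a$ on $\dom(a)\setminus\dom(b)$.

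\subsection{Causal multiteams}

\begin{definition}
A \textbf{causal multiteam} $T=(T^-,\F)$ consists of a finite multiset $T^-$ of assignments, called \textbf{rows}, and a family $\F$ of functions indexed by a set of variables, called \textbf{endogenous}. Each $\F_V$ is a non-constant function from the values of the variables other than $V$ to $\Ran(V)$, and $s(V)=\F_V(s)$ for each row $s$. The remaining variables are \textbf{exogenous}.

$T$ is \textbf{recursive} if there is a well-order $\prec$ of $\Dom$ such that each $\F_V$ is determined by the variables preceding $V$. It is \textbf{locally finite} if, moreover, each $\F_V$ is determined by a finite set of variables preceding $V$, its \textbf{parents}.
\end{definition}

A \textbf{model} is a recursive causal multiteam. By K\"onig's lemma, in a locally finite model every variable has finitely many ancestors. For a row $s$ and an intervention $a$, recursion along $\prec$ gives a unique assignment $s_a$ such that
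\begin{equation}\label{eq:int}
s_a(V)=\begin{cases}
a(V)&\text{if }V\in\dom(a),\\
s(V)&\text{if }V\notin\dom(a)\text{ is exogenous},\\
\F_V(s_a)&\text{if }V\notin\dom(a)\text{ is endogenous}.
\end{cases}
\end{equation}
The model $T_a$ is obtained by replacing each row $s$ with $s_a$ and discarding the functions $\F_V$ for $V\in\dom(a)$.

\subsection{Languages $\CO$, $\PCO$ and $\PCO^\omega$}

The formulas $\alpha,\beta,\gamma,\delta$ of $\CO$, which we call \textbf{events}, and the formulas $\varphi,\psi,\chi$ of $\PCO$ are given by
\begin{align*}
\alpha&::=Y=y\mid Y\neq y\mid\alpha\land\alpha\mid\alpha\supset\alpha\mid\SET X=\SET x\cf\alpha,\\
\varphi&::=Y=y\mid Y\neq y\mid\Pr(\alpha)\vartriangleright t\mid\varphi\land\varphi\mid\varphi\sqcup\varphi\mid\alpha\supset\varphi\mid\SET X=\SET x\cf\varphi .
\end{align*}
In a \textbf{probabilistic atom} $\Pr(\alpha)\vartriangleright t$, the symbol $\vartriangleright$ is $\geq$ or $>$, and $t$ is a rational $\epsilon\in[0,1]$ or a term $\Pr(\beta)$. The antecedent $\SET X=\SET x$ is a finite conjunction of equations. It is \textbf{inconsistent} if it gives two values to one variable, and otherwise we identify it with an intervention. By convention $\emptyset\cf\varphi$ is $\varphi$. The language $\PCO^\omega$ also allows $\bigsqcup_{i\in I}\varphi_i$ for nonempty countable $I$.

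A literal $Y=y$ or $Y\neq y$ holds in $T$ if it holds in every row. The connectives $\land,\sqcup,\bigsqcup$ are classical. Let $T^\alpha$ be the model that retains those rows $s$ for which $(\{s\},\F)\models\alpha$, and let $P_T(\alpha)$ be the proportion of such rows. Then
\begin{align*}
T&\models\alpha\supset\varphi&&\text{iff}\quad T^\alpha\models\varphi,\\
T&\models a\cf\varphi&&\text{iff}\quad T_a\models\varphi,\\
T&\models\Pr(\alpha)\vartriangleright t&&\text{iff}\quad T^-\text{ is empty, or the inequality holds with $P_T$ for $\Pr$.}
\end{align*}
A counterfactual with an inconsistent antecedent is always true. Models with no rows satisfy every formula. We write $\Gamma\models\varphi$ for consequence over \emph{locally finite} models, and $\Gamma\models_\rec\varphi$ for consequence over all models. A formula is \textbf{valid} if it holds in all models.

Fix $X$ and $x$, and let $\bot$ be $X=x\cf X\neq x$. For events, $\neg\alpha$ is $\alpha\supset\bot$, $\top$ is $\neg\bot$, and $\lor,\equiv$ are defined from $\land,\supset,\neg$ as usual. These operators are classical on single rows, and an event holds in a model iff it holds in each row. We let $\Pr(\alpha)=\epsilon$ abbreviate $\Pr(\alpha)\geq\epsilon\land\Pr(\neg\alpha)\geq1-\epsilon$.

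The negation $\varphi^C$ of a $\PCO$ formula is defined as follows, where $\lambda$ is a literal and $\vartriangleright'$ is the member of $\{\geq,>\}$ other than $\vartriangleright$:
\begin{align*}
\lambda^C&:=\Pr(\neg\lambda)>0,&(\psi\land\chi)^C&:=\psi^C\sqcup\chi^C,\\
(\Pr(\alpha)\vartriangleright\epsilon)^C&:=\Pr(\neg\alpha)\vartriangleright'1-\epsilon,&(\psi\sqcup\chi)^C&:=\psi^C\land\chi^C,\\
(\Pr(\alpha)\vartriangleright\Pr(\beta))^C&:=\Pr(\beta)\vartriangleright'\Pr(\alpha),&(a\cf\psi)^C&:=a\cf\psi^C,\\
(\alpha\supset\psi)^C&:=\Pr(\alpha)>0\land(\alpha\supset\psi^C).
\end{align*}
A counterfactual with an inconsistent antecedent needs a separate clause: its negation is $\bot$. By induction, a nonempty model satisfies $\varphi^C$ iff it does not satisfy $\varphi$. We write $\psi\to\chi$ for $\psi^C\sqcup\chi$, and define $\leftrightarrow$ accordingly. A \textbf{Boolean combination} is formed with $\land$, $\sqcup$ and ${}^C$.

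\section{The axiom system}

\subsection{Further notation}

We write $Y_a=y$ for the event $a\cf Y=y$, and call such events \textbf{basic}. For distinct variables $X,Y$, a \textbf{witness for $(X,Y)$} is an event
\[
\neg\big(Y_a=y\ \equiv\ Y_{a\cup\{X=x\}}=y\big),\qquad\text{where }X,Y\notin\dom(a).
\]
It records one occasion on which setting $X$ makes a difference to $Y$.

A \textbf{letter} is an event, other than $\bot$, that is a literal or a counterfactual. Each event is built from letters and $\bot$ by $\land$ and $\supset$. A \textbf{valuation} $h$ gives truth values $0,1$ to the letters, and is extended to events by the truth tables, with $h(\bot)=0$. Each row of a model induces a valuation. Tautological consequence between events refers to valuations.

A \textbf{bet} is a formula $B$ of one of the two forms below. Each bet has a \textbf{gain} $g_B$, which is a function of valuations, and an \textbf{opposite} $\bar B$, with $g_{\bar B}=-g_B$.
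\[
\begin{array}{l|l|l}
B&g_B(h)&\bar B\\\hline
\gamma\supset\Pr(\alpha)\geq\epsilon&h(\gamma)\,(h(\alpha)-\epsilon)&\gamma\supset\Pr(\neg\alpha)\geq1-\epsilon\\
\gamma\supset\Pr(\alpha)\geq\Pr(\beta)&h(\gamma)\,(h(\alpha)-h(\beta))&\gamma\supset\Pr(\beta)\geq\Pr(\alpha)
\end{array}
\]
Multiplying the inequality in $B$ by the number of rows of $T^\gamma$, we see that
\begin{equation}\label{eq:gain}
T\models B\quad\text{iff}\quad\sum_{s\in T^-}g_B(s)\geq0,
\end{equation}
where rows are counted with multiplicity. Both sides are true if $T^\gamma$ is empty.

\subsection{Axioms and rules}

The \textbf{finitary system} of a signature has the following axioms and rules.

\axgroup{Tautologies}
\ax{T} Instances of classical tautologies, written with $\land,\sqcup,\to,{}^C,\top,\bot$.
\ax{MP} From $\psi$ and $\psi\to\chi$ infer $\chi$.

\axgroup{Probabilities}
\ax{P} $\alpha\leftrightarrow\Pr(\alpha)\geq1$.
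\ax{B1} $B\sqcup\bar B$, for a bet $B$.
\ax{B2} $(\delta\land B_1\land\dots\land B_m)\to B$, for bets $B,B_1,\dots,B_m$ ($m\geq0$, repetitions allowed) such that $\sum_{i}g_{B_i}(h)\leq g_B(h)$ for each valuation $h$ with $h(\delta)=1$.

\axgroup{Observations}
\ax{O1} $\psi\leftrightarrow(\top\supset\psi)$.
\ax{O2} $(\alpha\supset(\psi\circ\chi))\leftrightarrow((\alpha\supset\psi)\circ(\alpha\supset\chi))$, for $\circ\in\{\land,\sqcup\}$.
\ax{O3} $(\alpha\supset(\beta\supset\psi))\leftrightarrow((\alpha\land\beta)\supset\psi)$.
\ax{Mon$_\supset$} From a theorem $\psi\to\chi$ infer $(\alpha\supset\psi)\to(\alpha\supset\chi)$.

\axgroup{Counterfactuals}
\ax{C1} $\SET X=\SET x\cf\psi$, for inconsistent $\SET X=\SET x$.
\ax{C2} $(a\cf(\psi\circ\chi))\leftrightarrow((a\cf\psi)\circ(a\cf\chi))$, for $\circ\in\{\land,\sqcup\}$.
\ax{C3} $(a\cf(\alpha\supset\psi))\leftrightarrow((a\cf\alpha)\supset(a\cf\psi))$.
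\ax{C4} $(a\cf\Pr(\alpha)\vartriangleright t)\leftrightarrow\Pr(a\cf\alpha)\vartriangleright t^a$, where $\epsilon^a$ is $\epsilon$ and $\Pr(\beta)^a$ is $\Pr(a\cf\beta)$.
\ax{Mon$_{\cf}$} From a theorem $\psi\to\chi$ infer $(a\cf\psi)\to(a\cf\chi)$.

\axgroup{Events}
\ax{E1} $(a\cf(\alpha\circ\beta))\equiv((a\cf\alpha)\circ(a\cf\beta))$, for $\circ\in\{\land,\supset\}$.
\ax{E2} $(a\cf(b\cf\alpha))\equiv((a;b)\cf\alpha)$.
\ax{E3} $(a\cf Y\neq y)\equiv\neg(Y_a=y)$.
\ax{E4} $a\cf(\SET X=\SET x\cf\alpha)$, for inconsistent $\SET X=\SET x$.
\ax{E5} $\neg(Y_a=y\land Y_a=y')$, for $y\neq y'$.
\ax{E6} $\bigvee_{y\in\Ran(Y)}Y_a=y$, if $\Ran(Y)$ is finite.
\ax{E7} $Y_a=a(Y)$, for $Y\in\dom(a)$.
\ax{E8} $X_a=x\supset(Y_a=y\equiv Y_{a\cup\{X=x\}}=y)$, for $X\notin\dom(a)$.

\axgroup{Causal laws}
\ax{Rec} $\big(\bigwedge_{i=1}^k\Pr(w_i)>0\big)\to\bot$, where $k\geq2$, $w_i$ is a witness for $(X_i,X_{i+1})$, and $X_{k+1}=X_1$.
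\ax{Det} $\big(\bigwedge_{Y\in\Dom^*\setminus\dom(a)}\Pr(w_Y)>0\big)\to\big(Z_a=z\sqcup\neg(Z_a=z)\big)$, if $\Dom^*$ is finite and each $w_Y$ is a witness for some pair $(X,Y)$.

\medskip\noindent
Empty conjunctions are $\top$. The \textbf{theorems} are the formulas obtained from the axioms by the three rules. We write $\Gamma\vdash_0\varphi$ if $\varphi$ follows from $\Gamma$ and theorems by finitely many uses of MP.

\axgroup{Infinitary rules}
\noindent Let the signature be countable. We define three kinds of \textbf{case distinctions}. Each is a countable family of sets of formulas, its \textbf{cases}.
\begin{description}
\item[Den] has, for each integer $N\geq1$, the case $\{\bigsqcup_{k=0}^N\Pr(\alpha)=\frac kN\mid\alpha\in\CO\}$.
\item[Val$(a,Y)$] has, for each finite nonempty $R\subseteq\Ran(Y)$, the case $\{\bigvee_{y\in R}Y_a=y\}$.
\item[Anc$(Y)$] has a case for each finite list of distinct variables that ends with $Y$, together with a choice of \emph{marked} entries. For each entry $V$, each $v\in\Ran(V)$ and each $a$ with $V\notin\dom(a)$, the case contains
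\begin{align}
&V=v\supset V_a=v&&\text{if $V$ is marked},\label{eq:marked}\\
&\Pr(V_p=v)>0\to V_a=v&&\text{if $V$ is unmarked}.\label{eq:unmarked}
\end{align}
In \eqref{eq:unmarked}, $\dom(a)$ must include the entries before $V$, and $p$ is the restriction of $a$ to these entries.
\end{description}
There are countably many case distinctions. Let $\vdash$ be the least relation between sets of $\PCO$ formulas and $\PCO$ formulas such that $\Gamma\vdash\varphi$ whenever $\varphi$ is a theorem or belongs to $\Gamma$, the consequences of each $\Gamma$ are closed under MP, and the following holds.

\smallskip
\ax{Cases} If $\Gamma\cup\Theta\vdash\varphi$ for every case $\Theta$ of some case distinction, then $\Gamma\vdash\varphi$.

\smallskip\noindent
The relation $\vdash_\omega$ is defined in the same way on $\PCO^\omega$, with the same theorems, with MP for $\PCO$ formulas, and with three more rules. In them $\pi$ is a \textbf{prefix}: a finite, possibly empty, string of operators ``$\alpha\supset$'' and ``$\SET X=\SET x\cf$''. Binary $\sqcup$ counts as an instance of $\bigsqcup$.

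\smallskip
\ax{$\land$IE} $\Gamma\vdash_\omega\pi(\psi\land\chi)$ iff $\Gamma\vdash_\omega\pi\psi$ and $\Gamma\vdash_\omega\pi\chi$.
\ax{$\sqcup$I} If $\Gamma\vdash_\omega\pi\varphi_j$ for some $j\in I$, then $\Gamma\vdash_\omega\pi\bigsqcup_{i\in I}\varphi_i$.
\ax{$\sqcup$E} If $\Gamma\vdash_\omega\pi\bigsqcup_{i\in I}\varphi_i$, and $\Gamma,\pi\varphi_i\vdash_\omega\chi$ for all $i\in I$, then $\Gamma\vdash_\omega\chi$.

\smallskip\noindent
Derivations are countable well-founded trees, so each uses countably many assumptions. Weakening and cut are admissible, by adding assumptions throughout a derivation and by grafting derivations at leaves.

\subsection{Remarks on the axioms and rules}

T, P, O2--3, C2--4 and the finitary rules are taken from \cite{BV23}. Axioms E5--8 and Rec adapt the principles of \cite{GP98,Hal00}, and E2 goes back to \cite{Bri12}. Recursiveness is stated through individual witnesses also in \cite{II19}. Our witnesses compare setting $X$ with leaving it alone, since the value that $X$ takes by itself may not be among the values under discussion. Det expresses that all variation between rows comes from exogenous variables of the signature. It extends axiom C9 of \cite{BV23}, in which all variables but one are set.

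B2 says that a bet is acceptable if it always pays at least as much as some package of acceptable bets. Its side condition is checked by a truth table. The idea is de Finetti's coherence, in the form of the cancellation conditions of \cite{KPS59,Sco64}. Relatives of B2 occur in \cite{Seg71,Gar75,HM01} and, for ratios of probabilities, in \cite{Mie25}. It suits $\PCO$ because conditioning preserves linearity, as \eqref{eq:gain} shows; this linearity underlies the expressivity results of \cite{BV24}.

The case distinctions reflect three finiteness properties. Probabilities have a common denominator, a variable takes finitely many values after a given intervention, and a variable has finitely many ancestors. Unlike the rules of \cite{BV23}, Cases may discharge infinitely many assumptions at once.

\section{Soundness}

\begin{lemma}\label{lem:witness}
If a row of a model with well-order $\prec$ satisfies a witness for $(X,Y)$, then $Y$ is endogenous and $X\prec Y$.
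\end{lemma}
\begin{proof}
The assignments $s_a$ and $s_{a\cup\{X=x\}}$ differ at $Y\neq X$. By \eqref{eq:int} they agree on the exogenous variables other than $X$ and, by induction along $\prec$, on all variables preceding $X$.
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
If $\Gamma\vdash_0\varphi$, then $\Gamma\models_\rec\varphi$. If $\Gamma\vdash\varphi$ or $\Gamma\vdash_\omega\varphi$, then $\Gamma\models\varphi$.
\end{proposition}
\begin{proof}
Only nonempty models need attention, and there ${}^C$ is classical. This settles T and MP. B1 and B2 follow from \eqref{eq:gain}; for B2, note that each row of a model of $\delta$ makes $\delta$ true.

The row $s_a$ of $T_a$ satisfies $\alpha$ iff the row $s$ of $T$ satisfies $a\cf\alpha$. This gives C3, C4, E1 and E3. E2 holds because $(s_a)_b$, computed in $T_a$, solves the equations \eqref{eq:int} for $s_{a;b}$. E8 holds because $s_a$ solves the equations for $s_{a\cup\{X=x\}}$ when $s_a(X)=x$. Rec follows from Lemma~\ref{lem:witness}. By that lemma, the antecedent of Det implies that every exogenous variable outside $\dom(a)$ has only one value. Then $s_a$ is the same for all rows $s$, and the consequent holds. The other axioms are immediate from the semantics. The Mon rules preserve validity because $T^\alpha$ and $T_a$ are models.

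A nonempty locally finite model $T$ satisfies a case of each case distinction. For Den, let $N$ be the number of rows. For Val$(a,Y)$, take the values of $Y$ in $T_a$. For Anc$(Y)$, list $Y$ and its ancestors in increasing order and mark the exogenous ones. Then \eqref{eq:marked} is clear. In \eqref{eq:unmarked}, $p$ fixes all parents of $V$, so $V$ has one and the same value in all rows of $T_p$ and $T_a$. Hence Cases is sound.

Finally, if a prefix $\pi$ contains an inconsistent antecedent, then all formulas $\pi\psi$ are valid. Otherwise $\pi\psi$ holds in $T$ iff $\psi$ holds in a model that depends only on $T$ and $\pi$. In both cases $\pi$ commutes with $\land$ and $\bigsqcup$, so the last three rules are sound.
\end{proof}

\section{Completeness}

\subsection{Derived rules and normal forms}

By T and MP, classical propositional reasoning and the deduction theorem are available for $\vdash_0$. Classical reasoning is also available at the level of events.

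\begin{lemma}\label{lem:taut}
If an event $\alpha$ is a tautological consequence of events $\delta_1,\dots,\delta_n$, then $\delta_1,\dots,\delta_n\vdash_0\alpha$.
\end{lemma}
\begin{proof}
Let $\delta=\bigwedge_i\delta_i$. The bet $\top\supset\Pr(\alpha)\geq1$ has gain $0$ whenever $\delta$ is true. So it follows from $\delta$ by B2 with $m=0$. Now apply O1 and P.
\end{proof}

\begin{lemma}[Normal forms]\label{lem:nf}\leavevmode
\begin{enumerate}
\item For each event $\alpha$ there is an event $\alpha^*$, built from basic events and $\bot$ by $\land$ and $\supset$, such that $\vdash_0\alpha\equiv\alpha^*$.
\item Each $\PCO$ formula is $\vdash_0$-equivalent to a Boolean combination of bets.
\end{enumerate}
\end{lemma}
\begin{proof}
1) We prove the claim for all events $a\cf\alpha$, by induction on $\alpha$. For $Y=y$ there is nothing to do. Use E3 for $Y\neq y$, E1 for the binary connectives, and E2 or E4 for counterfactuals. Lemma~\ref{lem:taut} combines the equivalences. Then take $a=\emptyset$.

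2) We first show by induction that each formula is equivalent to a $\{\land,\sqcup\}$-combination of formulas $\gamma\supset\eta$, with $\eta$ a probabilistic atom. For literals and probabilistic atoms, use P and O1. A counterfactual with an inconsistent antecedent is equivalent to $\top$ by C1, and P and O1 apply to $\top$. The cases of $\land$ and $\sqcup$ are trivial. In $\alpha\supset\psi$, rewrite $\psi$ using Mon$_\supset$, and apply O2 and O3. In $a\cf\psi$, rewrite $\psi$ using Mon$_{\cf}$, and apply C2, C3 and finally C4 under Mon$_\supset$.

If $\eta$ has the sign $\geq$, then $\gamma\supset\eta$ is a bet. Otherwise $\gamma\supset\eta^C$ is a bet. By definition $(\gamma\supset\eta)^C$ is $\Pr(\gamma)>0\land(\gamma\supset\eta^C)$, and $(\Pr(\gamma)>0)^C$ is $\Pr(\neg\gamma)\geq1$. So, by T and O1, $\gamma\supset\eta$ is equivalent to $(\top\supset\Pr(\neg\gamma)\geq1)\sqcup(\gamma\supset\eta^C)^C$.
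\end{proof}

\subsection{Maximal consistent sets}

A set $\Gamma\subseteq\PCO$ is \textbf{consistent} if $\Gamma\nvdash_0\bot$; this word will always refer to the finitary system. By Zorn's lemma, each consistent set extends to a maximal one. Maximal consistent sets are closed under $\vdash_0$, and membership in them respects $\land,\sqcup,{}^C$.

We use Motzkin's transposition theorem \cite[Section 7.8]{Sch86} in the following form. Let $u_i,v_j$ be finitely many rational vectors. If the system $u_i\cdot m\geq0$, $v_j\cdot m>0$ has no rational solution $m$, then $\sum_ik_iu_i+\sum_jl_jv_j=0$ for some nonnegative integers $k_i,l_j$ with at least one $l_j>0$.

\begin{lemma}[Multiplicities]\label{lem:mult}
Let $\Delta$ be maximal consistent, $L$ a finite set of letters, and $\mathcal B$ a finite set of bets whose events are built over $L$. There are a nonempty set $H$ of valuations of $L$ and positive integers $m_h$, for $h\in H$, such that:
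\begin{enumerate}
\item an event over $L$ belongs to $\Delta$ iff it is true under every $h\in H$;
\item a bet $B\in\mathcal B$ belongs to $\Delta$ iff $\sum_{h\in H}m_h\,g_B(h)\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each valuation $h$ of $L$, choose an event $\beta_h$ over $L$ that is true under $h$ only. Put $H=\{h\mid\neg\beta_h\notin\Delta\}$ and $\delta=\bigwedge_{h\notin H}\neg\beta_h$. Then $\delta\in\Delta$, and $\delta$ is true exactly on $H$. By Lemma~\ref{lem:taut}, every event true throughout $H$ is in $\Delta$. Conversely, if $\alpha\in\Delta$ and $h(\alpha)=0$, the same lemma gives $\neg\beta_h\in\Delta$, so $h\notin H$. This proves 1. Since $\bot\notin\Delta$, the set $H$ is nonempty.

For each $h\in H$, add to $\mathcal B$ the bet $\top\supset\Pr(\neg\beta_h)\geq1$. It is not in $\Delta$, by P and O1. Its gain is $-1$ at $h$ and $0$ elsewhere. View gains as vectors in $\Q^H$, and consider the system
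\[
g_B\cdot m\geq0\quad(B\in\mathcal B\cap\Delta),\qquad
g_{\bar B}\cdot m>0\quad(B\in\mathcal B\setminus\Delta).
\]
The added bets force every solution to be positive. So a rational solution, with denominators cleared, gives 2.

Suppose that there is none. By B1, $\bar B\in\Delta$ whenever $B\notin\Delta$. Motzkin's theorem thus gives a list $\bar B,B_1,\dots,B_n$ of bets in $\Delta$, with $B\notin\Delta$, whose gains add up to $0$ on $H$. Hence $\sum_ig_{B_i}=g_B$ whenever $\delta$ is true. By B2 we get $B\in\Delta$, a contradiction.
\end{proof}

\subsection{Causal multiteams for finite sets of formulas}

The valuations in $H$ must now be realized as rows that obey one common family of laws. As with the response functions of \cite{BP94}, we describe a row by its behaviour under all relevant interventions. We cannot enlarge the signature by a hidden variable that tells the rows apart, and this is where Det is needed.

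\begin{lemma}\label{lem:small}
Over any signature, every consistent formula holds in a nonempty locally finite model with finitely many endogenous variables.
\end{lemma}
\begin{proof}
Let $\varphi$ belong to a maximal consistent set $\Delta$. By Lemma~\ref{lem:nf}, $\varphi$ is equivalent to a Boolean combination of a finite set $\mathcal B$ of bets. Let $\mathcal E$ be the set of events that occur as $\alpha$, $\beta$ or $\gamma$ in these bets. Choose a finite $D\subseteq\Dom$ and finite sets $R(V)\subseteq\Ran(V)$, for $V\in D$, that contain all variables and values mentioned in the events $\alpha^*$ for $\alpha\in\mathcal E$. We require $R(V)=\Ran(V)$ if this range is finite, and $\Dom^*\subseteq D$ if $\Dom^*$ is finite. In this proof, interventions, basic events and witnesses use only these variables and values.

Let $L$ consist of the basic events and the letters from which the members of $\mathcal E$ are built. Take $H$ and $m_h$ from Lemma~\ref{lem:mult}. Every $h\in H$ makes all provable events over $L$ true.

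\emph{Step 1: responses.} For $h\in H$, an intervention $a$ and $V\in D$, let $\tau_h(a)(V)$ be the value $v\in R(V)$ with $h(V_a=v)=1$, or a new symbol $*$ if there is none. The value is unique by E5. By E6, $*$ occurs only if $\Ran(V)$ is infinite. E7 and repeated use of E8 give
\begin{equation}\label{eq:comp}
a\subseteq\tau_h(a),\qquad\text{and}\qquad
\tau_h(a\cup b)=\tau_h(a)\ \text{ for each intervention } b\subseteq\tau_h(a).
\end{equation}
Write $X\leadsto Y$ if some $h\in H$ makes a witness $w$ for $(X,Y)$ true. In that case $\neg w\notin\Delta$, so $\Pr(w)>0\in\Delta$ by P and maximality. By Rec, $\leadsto$ is acyclic. Let $U$ be the set of variables in $D$ with no incoming arrow. Choose a linear order $<$ of $D$ that extends $\leadsto$ and has $U$ as an initial segment. By the definition of $\leadsto$ and the first part of \eqref{eq:comp},
\begin{equation}\label{eq:noeffect}
\tau_h(a\cup\{X=x\})(Y)=\tau_h(a)(Y)\qquad\text{if }X\notin\dom(a),\ X\neq Y\text{ and }X\not\leadsto Y.
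\end{equation}

\emph{Step 2: one row.} We claim that if $Y\notin\dom(a)\cup\dom(b)$, and $\tau_h(a)$ and $\tau_h(b)$ agree below $Y$, then they agree at $Y$. By \eqref{eq:noeffect}, deleting the variables above $Y$ from $a$ and $b$ changes no value at or below $Y$. So assume that $\dom(a)$ and $\dom(b)$ lie below $Y$. Then $b\subseteq\tau_h(a)$ and $a\subseteq\tau_h(b)$, and \eqref{eq:comp} gives $\tau_h(a)=\tau_h(a\cup b)=\tau_h(b)$.

\emph{Step 3: several rows.} For each $V\in D$ with an infinite range, choose values $*_{V,h}\in\Ran(V)\setminus R(V)$ for $h\in H$. Let them be pairwise distinct if $V\in U$, and all equal if $V\notin U$. If $\Dom^*$ is infinite, choose a finite $K\subseteq\Dom^*\setminus D$ large enough to have pairwise distinct tuples of values $k_h$, for $h\in H$. Otherwise let $K=\emptyset$. Define an assignment $t_h(a)$ as follows. On $D$ it is $\tau_h(a)$, with $*$ at $V$ replaced by $*_{V,h}$. On $K$ it is $k_h$. On the other variables it takes fixed values, independent of $h$ and $a$.

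For $Y\in D\setminus U$, put $Q_Y=K\cup\{X\in D\mid X<Y\}$. We claim:
\begin{quote}
if $Y\notin\dom(a)\cup\dom(b)$, and $t_h(a)$ and $t_{h'}(b)$ agree on $Q_Y$, then they agree at $Y$.
\end{quote}
The hypothesis implies that $\tau_h(a)$ and $\tau_{h'}(b)$ agree below $Y$. Since $Y\notin U$, it is enough to show that they agree at $Y$. For $h=h'$ this is Step 2.

Let $h\neq h'$. Then $\Dom^*$ is finite, since otherwise the two assignments would differ on $K$. Also $U\subseteq Q_Y$, so by the choice of the $*_{V,h}$ the common restriction $u$ of $\tau_h(a)$ and $\tau_{h'}(b)$ to $U$ contains no $*$. Thus $c=b\cup u$ is an intervention, $Y\notin\dom(c)$, and $\tau_{h'}(c)=\tau_{h'}(b)$ by \eqref{eq:comp}. Each variable in $\Dom^*\setminus\dom(c)$ lies in $D\setminus U$, and so has an incoming arrow. By Det, $\Delta$ contains $Z_c=z$ or $\neg(Z_c=z)$ for all $Z\in D$ and $z\in R(Z)$. By Lemma~\ref{lem:mult}(1), $\tau_h(c)=\tau_{h'}(c)=\tau_{h'}(b)$. Step 2, applied to $h$, $a$ and $c$, proves the claim.

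\emph{Step 4: the model.} Let the endogenous variables be those of $D\setminus U$. By Step 3, each such $Y$ has a function $\F_Y$, determined by $Q_Y$, such that $\F_Y(t_h(a))=t_h(a)(Y)$ whenever $Y\notin\dom(a)$; its other values are arbitrary. The function is non-constant, because a witness for an arrow into $Y$ yields two different values. Let $T^-$ have $m_h$ copies of $t_h(\emptyset)$ for each $h\in H$. These rows obey $\F$. A well-order of $\Dom$ that ends with $(D\setminus U,<)$ shows that $T$ is a locally finite model.

By \eqref{eq:noeffect} and the construction, $t_h(a)$ and $t_h(\emptyset)$ agree on the exogenous variables outside $\dom(a)$. So $t_h(a)$ solves the equations \eqref{eq:int} for the row $t_h(\emptyset)$. Therefore this row agrees with $h$ on the basic events, and hence on $\alpha^*$ for each $\alpha\in\mathcal E$. Both make $\alpha\equiv\alpha^*$ true, the row by soundness, so they agree on $\mathcal E$. By \eqref{eq:gain} and Lemma~\ref{lem:mult}(2), a bet in $\mathcal B$ holds in $T$ iff it belongs to $\Delta$. Hence $T\models\varphi$.
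\end{proof}

\begin{theorem}[Finitary weak completeness]\label{thm:weak}
For every signature and every finite $\Gamma\cup\{\varphi\}\subseteq\PCO$,
\[
\Gamma\vdash_0\varphi\iff\Gamma\models_\rec\varphi\iff\Gamma\models\varphi.
\]
\end{theorem}
\begin{proof}
The implications from left to right follow from Proposition~\ref{prop:sound} and the definitions. If $\Gamma\nvdash_0\varphi$, then $\bigwedge\Gamma\land\varphi^C$ is consistent, and Lemma~\ref{lem:small} gives $\Gamma\not\models\varphi$.
\end{proof}

\subsection{Canonical causal multiteams}

For the rest of this section the signature is countable.

\begin{lemma}[Model existence]\label{lem:canonical}
Let $\Sigma\subseteq\PCO$ be consistent and include a case of each case distinction. Then $\Sigma$ has a nonempty locally finite model.
\end{lemma}
\begin{proof}
Extend $\Sigma$ to a maximal consistent set $\Delta$. By Lemma~\ref{lem:small}, each finite subset of $\Delta$ has a nonempty model.

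\emph{Step 1: probabilities.} Let $\Delta$ include the case of Den for $N$. For each event $\alpha$ there is then exactly one $\mu(\alpha)\in\{0,\frac1N,\dots,1\}$ such that $\Pr(\alpha)=\mu(\alpha)$ is in $\Delta$. Moreover:
\begin{itemize}
\item[$(\dagger)$] given $\psi\in\Delta$ and finitely many events, some nonempty model $S$ of $\psi$ has $P_S=\mu$ on these events.
\end{itemize}
It follows that $\mu$ is a finitely additive probability on the Boolean algebra of events modulo tautological equivalence. It also follows that $\alpha\in\Delta$ implies $\mu(\alpha)=1$, and that $\mu(\alpha)>0$ implies $\Pr(\alpha)>0\in\Delta$.

A partition of $\top$ into events of positive measure has at most $N$ members. Choose one, $\beta_1,\dots,\beta_n$, with as many members as possible. No event splits a $\beta_j$ into two parts of positive measure. Hence
\[
h_j(\alpha):=\mu(\alpha\land\beta_j)/\mu(\beta_j)
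\]
is a two-valued probability, that is, a valuation. It makes every event in $\Delta$ true, and
\begin{equation}\label{eq:mu}
\mu(\alpha)=\sum_{j=1}^n\mu(\beta_j)\,h_j(\alpha).
\end{equation}

\emph{Step 2: responses.} By E5 and the case of Val$(a,Y)$ included in $\Delta$, there is exactly one $y$ with $h_j(Y_a=y)=1$. Call it $\tau_j(a)(Y)$. So $\tau_j(a)$ is an assignment for every intervention $a$. By E7 and E8, $\tau_j$ satisfies \eqref{eq:comp}.

\emph{Step 3: laws.} Enumerate $\Dom$ as $Y_0,Y_1,\dots$. For each $i$ choose a list whose case of Anc$(Y_i)$ is included in $\Delta$, and concatenate these lists. Ordering the variables by first occurrence gives a well-order $\prec$. For each variable $V$ we consult only the first list in which it occurs. Let $Q_V$ be the set of entries before $V$ in that list. It is finite, and its members precede $V$ in $\prec$.

If $V$ is marked in that list, declare it exogenous. By \eqref{eq:marked},
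\begin{equation}\label{eq:exo}
\tau_j(a)(V)=\tau_j(\emptyset)(V)\qquad\text{whenever }V\notin\dom(a).
\end{equation}
If $V$ is unmarked, put $f_V(p)=\tau_1(p)(V)$ for each intervention $p$ with domain $Q_V$. By \eqref{eq:mu}, the event $V_p=f_V(p)$ has positive measure. So, by \eqref{eq:unmarked}, $V_b=f_V(p)$ is in $\Delta$ for every $b\supseteq p$ with $V\notin\dom(b)$. Now let $V\notin\dom(a)$, and let $p$ be the restriction of $\tau_j(a)$ to $Q_V$. By \eqref{eq:comp},
\begin{equation}\label{eq:endo}
\tau_j(a)(V)=\tau_j(a\cup p)(V)=f_V(p).
\end{equation}
If $f_V$ is non-constant, declare $V$ endogenous with law $f_V$. Otherwise declare it exogenous; then \eqref{eq:exo} follows from \eqref{eq:endo}.

\emph{Step 4: truth.} Let $T$ have these laws, and $N\mu(\beta_j)$ copies of the row $\tau_j(\emptyset)$ for each $j$. By \eqref{eq:endo} with $a=\emptyset$, it is a locally finite model with $N$ rows. By \eqref{eq:comp}, \eqref{eq:exo} and \eqref{eq:endo}, $\tau_j(a)$ solves the equations \eqref{eq:int} for the row $\tau_j(\emptyset)$. So this row agrees with $h_j$ on basic events, and by Lemma~\ref{lem:nf}(1) on all events. Thus $P_T=\mu$, by \eqref{eq:mu}.

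Let $B$ be a bet, and let $\psi$ be whichever of $B$ and $B^C$ belongs to $\Delta$. By \eqref{eq:gain}, the truth of $\psi$ in a nonempty model depends only on the probabilities of two events. By $(\dagger)$, some nonempty model of $\psi$ agrees with $T$ on these probabilities. Hence $T\models\psi$. So $T$ and $\Delta$ agree on all bets, and $T\models\Delta$ by Lemma~\ref{lem:nf}(2).
\end{proof}

\subsection{Countable disjunctions and conclusion}

One obstacle noted in \cite{BV23} is the need for a Lindenbaum lemma for the uncountable language $\PCO^\omega$. The next lemma lets us work inside $\PCO$ instead.

\begin{lemma}\label{lem:resolution}
For each $\varphi\in\PCO^\omega$ there is a nonempty countable set $\mathcal R(\varphi)\subseteq\PCO$ such that, for all $\Gamma$ and $\chi$:
\begin{enumerate}
\item $\theta\vdash_\omega\varphi$ for each $\theta\in\mathcal R(\varphi)$;
\item if $\Gamma\vdash_\omega\varphi$, and $\Gamma,\theta\vdash_\omega\chi$ for each $\theta\in\mathcal R(\varphi)$, then $\Gamma\vdash_\omega\chi$;
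\item a model satisfies $\varphi$ iff it satisfies some $\theta\in\mathcal R(\varphi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We find such a set for $\pi\varphi$ by induction on $\varphi$, for all prefixes $\pi$ at once. For a literal or probabilistic atom take $\{\pi\varphi\}$; here 2 is cut. If $\varphi$ begins with one of the two conditionals, move its antecedent into the prefix and use the induction hypothesis.

For $\varphi=\bigsqcup_i\varphi_i$ take $\bigcup_i\mathcal R(\pi\varphi_i)$. Item 1 follows by $\sqcup$I. In 2, the induction hypothesis gives $\Gamma,\pi\varphi_i\vdash_\omega\chi$ for each $i$, and $\sqcup$E applies.

For $\varphi=\varphi_1\land\varphi_2$ take all $\theta_1\land\theta_2$ with $\theta_i\in\mathcal R(\pi\varphi_i)$. Item 1 follows by $\land$IE. In 2, the same rule gives $\Gamma\vdash_\omega\pi\varphi_i$ and $\Gamma,\theta_1,\theta_2\vdash_\omega\chi$. Two uses of the induction hypothesis remove $\theta_2$ and then $\theta_1$.

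In every case, 3 holds because prefixes commute with $\land$ and $\bigsqcup$.
\end{proof}

\begin{theorem}[Strong completeness]\label{thm:strong}
Let the signature be countable, and let $\models$ be consequence over locally finite models.
\begin{enumerate}
\item For every $\Gamma\cup\{\varphi\}\subseteq\PCO$, we have $\Gamma\models\varphi$ iff $\Gamma\vdash\varphi$.
\item For every countable $\Gamma\cup\{\varphi\}\subseteq\PCO^\omega$, we have $\Gamma\models\varphi$ iff $\Gamma\vdash_\omega\varphi$.
\item If the signature is finite, then 2 holds for sets $\Gamma$ of any cardinality.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. For completeness we use a Henkin-style construction, as is customary in infinitary logic.

2) Suppose $\Gamma\nvdash_\omega\varphi$. List as $\mathcal D_0,\mathcal D_1,\dots$, with repetitions if necessary, all case distinctions and all families $\{\{\theta\}\mid\theta\in\mathcal R(\psi)\}$ for $\psi\in\Gamma$. Put $\Gamma_0=\Gamma$. If $\Gamma_k\supseteq\Gamma$ and $\Gamma_k\nvdash_\omega\varphi$, then by Cases or Lemma~\ref{lem:resolution}(2) there is a $\Theta_k\in\mathcal D_k$ such that $\Gamma_{k+1}:=\Gamma_k\cup\Theta_k$ does not derive $\varphi$. Let
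\[
\Sigma=\bigcup_k\Theta_k\ \cup\ \{\theta^C\mid\theta\in\mathcal R(\varphi)\}\ \subseteq\ \PCO.
\]
Suppose that $\Sigma$ is inconsistent. As $\vdash_0$ is finitary, there are then $k$ and distinct $\theta_1,\dots,\theta_m\in\mathcal R(\varphi)$, with $m\geq1$, such that $\bigcup_{i<k}\Theta_i\vdash_0\theta_1\sqcup\dots\sqcup\theta_m$. By $\sqcup$E and Lemma~\ref{lem:resolution}(1) we get $\Gamma_k\vdash_\omega\varphi$, a contradiction. So Lemma~\ref{lem:canonical} gives a nonempty locally finite model of $\Sigma$. By Lemma~\ref{lem:resolution}(3), it satisfies $\Gamma$ but not $\varphi$.

1) The language $\PCO$ is countable. Repeat the argument with $\vdash$ and with $\mathcal R(\psi)=\{\psi\}$. Now $m=1$, so the additional rules of $\vdash_\omega$ are not used.

3) A finite signature has only countably many models. If $\Gamma\models\varphi$, choose for each model that falsifies $\varphi$ a member of $\Gamma$ that it falsifies. The chosen formulas form a countable set that entails $\varphi$, and 2 applies.
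\end{proof}

For finite signatures we can also keep the Hilbert-style format of \cite{BV23}. Their rule $\bot^\omega$ infers $\psi\to\bot$ from the premises $\psi\to\Pr(\alpha)\neq\epsilon$ for all rational $\epsilon\in[0,1]$, where $\Pr(\alpha)\neq\epsilon$ is the negation of $\Pr(\alpha)=\epsilon$.

\begin{corollary}\label{cor:finite}
Over a finite signature, the finitary system together with $\bot^\omega$ is sound and strongly complete for $\PCO$.
\end{corollary}
\begin{proof}
The rule is sound because all probabilities are rational. Suppose $\Gamma\models\varphi$, and let the events $\alpha_1,\dots,\alpha_n$ describe the assignments of the signature. Fix rationals $\epsilon_1,\dots,\epsilon_n\in[0,1]$, and let $\theta$ be $\bigwedge_i\Pr(\alpha_i)=\epsilon_i$. Nonempty models of $\theta$ with the same laws satisfy the same formulas, by \eqref{eq:gain} and Lemma~\ref{lem:nf}. There are finitely many families of laws, so $\Gamma',\theta\models\varphi$ for some finite $\Gamma'\subseteq\Gamma$. Theorem~\ref{thm:weak} gives $\Gamma\vdash_0(\varphi^C\land\theta)\to\bot$. This holds for all choices of the $\epsilon_i$. Thus $n$ rounds of $\bot^\omega$ and propositional reasoning remove the conjuncts of $\theta$ one at a time. We obtain $\varphi^C\to\bot$, and hence $\varphi$.
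\end{proof}

\section{Limits of the completeness theorems}\label{sec:limits}

In this section every variable has at least two values, two of which we call $0$ and $1$. Note that $\Gamma\models\bot$ means that $\Gamma$ has no nonempty locally finite model.

\subsection{Cardinality}

The sets constructed below rule out any sound and strongly complete system in which a derivation uses only countably many assumptions.

\begin{proposition}\label{prop:card}
There is a set $\Gamma$ with $\Gamma\models\bot$, but $\Gamma'\not\models\bot$ for all countable $\Gamma'\subseteq\Gamma$,
\begin{enumerate}
\item in $\PCO$, if the signature is uncountable;
\item in $\PCO^\omega$, if the signature is infinite and has at least two variables.
\end{enumerate}
\end{proposition}
\begin{proof}
1) If some $\Ran(X)$ is uncountable, take $\{X\neq x\mid x\in\Ran(X)\}$. Otherwise choose distinct variables $X_n$ ($n\in\N$) and $Y_\xi$ ($\xi<\omega_1$). Put
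\[
\beta_{\xi,n}:=\bigwedge_{i<n}(X_i=1\cf Y_\xi=1)\ \land\ \neg(X_n=1\cf Y_\xi=1).
\]
Let $\Gamma$ consist of all $Y_\xi=0$ and all $\neg(\beta_{\xi,n}\land\beta_{\zeta,n})$ with $\xi\neq\zeta$. In a locally finite model, some $X_i$ is not an ancestor of $Y_\xi$. So a row of such a model of $\Gamma$ satisfies some $\beta_{\xi,n}$ for each $\xi$. This would inject $\omega_1$ into $\N$; hence $\Gamma\models\bot$. A countable subset mentions only $Y_{\xi_0},Y_{\xi_1},\dots$ among the $Y_\xi$. Let the law of $Y_{\xi_k}$ return $1$ if $X_i=1$ for some $i\leq k$, and $0$ otherwise, and let all other variables be exogenous. The all-zero row satisfies $\beta_{\xi_k,n}$ only for $n=k+1$, so it satisfies the subset.

2) There are events $\alpha_n$ such that each $z\in2^\N$ is their sequence of truth values in some one-row locally finite model. If $\Dom$ is infinite, take $X_n=1$ for distinct variables $X_n$. Otherwise take $X=x_n\cf Y=1$, for distinct values $x_n$ of some $X$ and a variable $Y\neq X$; constant sequences are realized with $Y$ exogenous. Let $\varphi_z$ be $\bigsqcup_n\gamma_n$, where $\gamma_n$ is $\alpha_n$ if $z(n)=0$ and $\neg\alpha_n$ if $z(n)=1$. A model that has a row with sequence $z$ falsifies $\varphi_z$. A one-row model with any other sequence satisfies it. So $\Gamma=\{\varphi_z\mid z\in2^\N\}$ works.
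\end{proof}

\subsection{Local finiteness}

Over a countable signature, the \textbf{sequents} $(\Gamma,\varphi)$ of $\PCO$ form a Polish space $2^{\PCO}\times\PCO$. So do the \textbf{inferences}, each of which has a finite or $\N$-indexed sequence of sequents as premises and a sequent as conclusion. A \textbf{calculus} is any set of inferences, and its derivations are countable well-founded trees. Our system $\vdash$ and the system of \cite{BV23} are Borel calculi.

We use the following facts \cite[Sections 25, 32 and 37]{Kec95}. The class $\boldsymbol\Sigma^1_2$ includes $\boldsymbol\Pi^1_1$ and is closed under countable unions and intersections, Borel preimages and projections. Some $\boldsymbol\Sigma^1_2$ subset of $2^\N$ has a complement that is not $\boldsymbol\Sigma^1_2$. Well-foundedness of trees on $\N$ is $\boldsymbol\Pi^1_1$. Finally, each $\boldsymbol\Sigma^1_2$ set $A\subseteq2^\N$ has a tree $R$ on $2\times2\times\N$ such that
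\[
x\in A\iff\text{for some }y\in2^\N,\text{ the tree }R(x,y)=\{t\mid(x{\restriction}|t|,\,y{\restriction}|t|,\,t)\in R\}\text{ is well-founded}.
\]

Ibeling and Icard \cite[Proposition 2]{II19} refute compactness by describing an infinite descending causal chain. We replace the chain by a tree that the model itself selects.

\begin{theorem}\label{thm:impossible}
Let the signature be countable, with infinitely many variables. No $\boldsymbol\Sigma^1_2$ calculus derives exactly those sequents $(\Gamma,\varphi)$ of $\PCO$ for which $\Gamma\models_\rec\varphi$.
\end{theorem}
\begin{proof}
A sequent is derivable iff it labels the root of some well-founded tree on $\N$, labelled by sequents, that has an inference of the calculus at each node. For a $\boldsymbol\Sigma^1_2$ calculus this condition is $\boldsymbol\Sigma^1_2$. It is therefore enough to show that $\{\Gamma\mid\Gamma\models_\rec\bot\}$ is not $\boldsymbol\Sigma^1_2$.

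Take a $\boldsymbol\Sigma^1_2$ set $A\subseteq2^\N$ whose complement is not $\boldsymbol\Sigma^1_2$, and its tree $R$. Choose distinct variables $X_i,Y_i$ ($i\in\N$) and $V_t$ ($t\in\N^{<\N}$). Write $t^-$ for $t$ without its last entry. For $x\in2^\N$, let $\Gamma_x$ consist of the events $X_i=x(i)$ and $Y_i=0\lor Y_i=1$ for all $i$, together with
\[
\Big(\bigwedge_{i<n}(X_i=u_i\land Y_i=v_i)\Big)\supset\big(V_{t^-}=0\land(V_t=1\cf V_{t^-}=1)\big)
\]
for each $(u,v,t)\in R$ of length $n\geq1$. The map $x\mapsto\Gamma_x$ is continuous. We finish by showing that $\Gamma_x$ has a nonempty model iff $x\in A$.

Given a row $s$ of a model of $\Gamma_x$, put $y(i)=s(Y_i)$. For each nonempty $t\in R(x,y)$, the row satisfies a witness for $(V_t,V_{t^-})$. So $V_t\prec V_{t^-}$ by Lemma~\ref{lem:witness}. Hence $R(x,y)$ has no infinite branch, and $x\in A$.

Conversely, let $R(x,y)$ be well-founded. For each node $t$ with a child in this tree, let the law of $V_t$ return $1$ if $V_{t'}=1$ for some child $t'$, and $0$ otherwise. Let all other variables be exogenous. Well-ordering the endogenous variables by the ranks of their nodes, after the exogenous ones, shows that these laws are recursive. The row with $X_i=x(i)$, $Y_i=y(i)$ and all other values $0$ obeys them and satisfies $\Gamma_x$.
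\end{proof}

\subsection{The form of the rules}

The system of \cite{BV23} has countably many rule instances, none of which discharges assumptions. Call a pair $(\Pi,\varphi)$ with $\Pi\models\varphi$ a \textbf{sound instance}. Axioms, and conclusions of rules restricted to theorems, count as instances with $\Pi=\emptyset$. With infinitely many variables, no system of this form is strongly complete.

\begin{proposition}\label{prop:hilbert}
Let the signature be countable, with infinitely many variables. For any sequence $(\Pi_k,\varphi_k)_{k\geq1}$ of sound instances in $\PCO$, there is a set $\Sigma$ closed under all of them such that $\Sigma\models\bot$ and $\bot\notin\Sigma$.
\end{proposition}
\begin{proof}
We build finite sets $\emptyset=\Sigma_0\subseteq\Sigma_1\subseteq\cdots$, each with a nonempty locally finite model. Such a model of $\Sigma_{k-1}$ satisfies $\varphi_k$, or $\psi^C$ for some $\psi\in\Pi_k$. Add that formula. By soundness and Lemma~\ref{lem:small}, the resulting set has a nonempty locally finite model with finitely many endogenous variables. Choose an exogenous $X$ that is not a parent and is not mentioned in the set. Replace each row by $k$ copies, with $X=1$ in one copy and $X=0$ in the others. This preserves the truth of formulas that do not mention $X$. So we may also add $\Pr(X=1)=\frac1k$, obtaining $\Sigma_k$.

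The union $\Sigma$ contains neither $\bot$ nor a pair $\psi,\psi^C$. Thus $\Pi_k\subseteq\Sigma$ implies $\varphi_k\in\Sigma$. The number of rows of a model of $\Sigma$ is divisible by every $k$, so it is $0$.
\end{proof}

Finally, B2 cannot be replaced, uniformly in the signature, by propositional reasoning from axioms that involve a bounded number of bets. A related result for purely comparative probability is proved in \cite{IIMM23}.

\begin{proposition}
For each $m\geq3$ there is, over some finite signature, a valid disjunction of $m$ bets that does not follow propositionally, with bets read as propositional variables, from the valid Boolean combinations of fewer than $m$ bets.
\end{proposition}
\begin{proof}
Take variables $X_1,\dots,X_m$ with range $\{-1,0,1\}$. Let $Z$ be the set of assignments whose values add up to $0$, and $\delta$ an event that defines $Z$. Let $B_i$ be $\delta\supset\Pr(X_i=1)\geq\Pr(X_i=-1)$. The gains of the $B_i$ add up to $0$ in each row, so $\bigsqcup_iB_i$ is valid. Suppose it follows from valid combinations of fewer than $m$ bets. By propositional compactness, finitely many of these suffice.

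Consider models with rows in $Z$ and no endogenous variables. The gain of any bet is then a vector in $\Q^Z$ that takes at most one positive value. The gain of $B_i$ is $g_i(s)=s(X_i)$. Let $W$ be the span of the $g_i$. Writing $e_i$ for unit vectors, $g=\sum_ic_ig_i$ has the value $c_i-c_j$ at $e_i-e_j\in Z$. So $g=0$ iff $c$ is constant, and any $m-1$ of the $g_i$ are linearly independent. If $g$ is a gain, then $c$ takes at most two values. It cannot take two values twice each, since a suitable $e_i+e_j-e_k-e_l\in Z$ would give a second positive value of $g$. Hence each nonzero gain in $W$ is $\lambda g_i$ for unique $\lambda$ and $i$.

The all-ones vector lies in $W^\perp$, as $Z=-Z$. So we can choose a positive rational $p\in W^\perp$ with $g\cdot p\neq0$ for each of the finitely many gains $g\notin W$ that are involved. Declare a bet with gain $g\notin W$ true iff $g\cdot p>0$, and a bet with gain $\lambda g_i$ true iff $\lambda\leq0$. Then all the $B_i$ are false.

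Given fewer than $m$ of the bets involved, there is a $j$ such that none of their gains is a nonzero multiple of $g_j$. Choose a rational $q$ with $g_i\cdot q=-1$ for all $i\neq j$. For small rational $\epsilon>0$, consider a model with multiplicities proportional to $p+\epsilon q$. By \eqref{eq:gain}, it gives these bets their declared truth values. So our declaration makes all the premises true and the conclusion false, a contradiction.
\end{proof}

\section{Conclusions}

Strong completeness for $\PCO$ extends from finite to countable signatures, provided each variable has finitely many parents. It further extends to countable theories in $\PCO^\omega$, and to all such theories when the signature is finite. Finite sets of $\PCO$ assumptions need no infinitary rule, whatever the signature. For variables with at least two values, Section~\ref{sec:limits} shows that neither countability of the signature nor local finiteness can simply be dropped if derivations are to be countable and the rules Borel.

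We have kept multiteams finite throughout. With infinitely many variables it would also be natural to allow countably additive measures on assignments. Den is unsound for that semantics, and we leave its axiomatization open.

\end{document}
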